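\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}

\usepackage{amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{claim}{Claim}

\newcommand{\mg}{\mathcal G}
\newcommand{\me}{\mathcal E}
\newcommand{\mv}{\mathcal V}
\newcommand{\smin}{\setminus}
\newcommand{\bigo}{\mathcal O}

\begin{document}

\title{Belief propagation for networks with loops:\\ Exact inference with messages on two thirds of the longest loop}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The neighborhoods-intersections-based (NIB) method is an exact form of belief propagation for networks with bounded loops, and it is optimal within a class of schemes with single variable messages. With $|X|$ states per node, its time complexity scales as $|X|^b$, where $b$ is the size of the largest neighborhoods intersection. The length $c$ of the longest loop is at most $b$ and can be arbitrarily smaller, and junction trees lower the cost to $|X|^c$. We go below both bounds. We prove that every network admits exact inference with messages on at most $\lceil 2c/3\rceil$ variables. After a preprocessing step that depends only on the graph, the cost per edge has exponent arbitrarily close to $c-(3-\omega)\lfloor c/3\rfloor\leq 3c/4+1/2$, where $\omega\leq 9/4$ is the matrix multiplication exponent. For every $c\geq 3$, the message size is optimal among linear message-passing schemes. The key step is a sharp graph inequality that strengthens Birmel\'e's treewidth bound: a graph of circumference $c\geq 3$ has branchwidth at most $\lceil 2c/3\rceil$.
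\end{abstract}

\maketitle

\section{Introduction}

Spin systems, error-correcting codes and many other probabilistic models are described by a \textbf{network} $\mg=(\mv,\me)$ whose nodes carry variables with values in a finite set $X$ and whose edges carry interactions. On a tree, belief propagation (BP) returns the marginals and the partition function exactly \cite{pearl}. When loops are present, a basic question is how much exactness costs as a function of their length.

The \textbf{KCN-method} \cite{cantwell,kirkley}, recently extended to factor graphs \cite{yang}, sums exactly over a neighborhood that contains the short loops around each node. Hack \cite{hack} observed that it suffices to sum over intersections of these neighborhoods. The resulting \textbf{NIB-method} is exact when the neighborhoods capture all loops, and the main result of \cite{hack} states that it is then optimal among the exact single variable BP algorithms. Its cost scales as $|X|^b$, where $b$ is the number of nodes in the largest intersection.

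Two improvements are available outside that class of algorithms. The first replaces $b$ by the length $c\leq b$ of the longest loop. Birmel\'e \cite{birmele} showed that the treewidth is at most $c-1$, so the junction tree algorithm \cite{lauritzen} has exponent at most $c$. His bound was later refined, for $2$-connected graphs, to pathwidth and treedepth \cite{marshall,brianski}, but these refinements do not lower the exponent. The second improvement uses fast matrix multiplication, whose exponent we denote by $\omega$. Splitting the $b$ variables into three equal groups gives an exponent of about $\omega b/3$ \cite{nesetril,williams,scott}. More generally, Austrin, Kaski and Kubjas \cite{austrin}, after earlier work of Dorn \cite{dorn}, obtain $\omega/2$ times the \textbf{branchwidth} \cite{robertson}. However, Birmel\'e's theorem only bounds the branchwidth by $c$, which yields no gain over junction trees. To our knowledge, the best exponent that could be guaranteed for arbitrarily large networks in terms of their longest loop has therefore remained $c$.

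We show here that the branchwidth is at most $\lceil 2c/3\rceil$, which is sharp for every $c\geq 3$, and we deduce that the exponent $c$ can be lowered to about $\omega c/3$. Thus, the Ne\v set\v ril--Poljak exponent for $c$ variables \cite{nesetril} is attained on every network without loops longer than $c$, whatever its size. We call the resulting scheme the rotation-based method, or \textbf{ROT-method}, since the proof relies on P\'osa's path rotations \cite{posa}. Its update rule is the known one for branch decompositions \cite{dorn,austrin}. What is new is the existence of a decomposition on which this rule is always that cheap.

\subsection{Outline}

Section \ref{sec: networks} sets the notation, and Section \ref{sec: nib} reviews the NIB-method and its cost. In Section \ref{sec: rot}, we state the decomposition theorem (Claim \ref{claim: schedule}), define the ROT-method, bound its complexity (Claim \ref{claim: complexity}), and compare it to other schemes. Section \ref{sec: unbounded} applies it to the approximate KCN and NIB methods. All proofs are in the appendices.

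\section{Networks}
\label{sec: networks}

A \textbf{network} is a finite, simple and connected graph $\mg=(\mv,\me)$, with at least one edge, together with a \textbf{factor} $f_{i,j}:X\times X\to\mathbb R_{\geq0}$ for each $(i,j)\in\me$. Its \textbf{partition function} is
\begin{equation*}
Z\equiv\sum_{x\in X^{\mv}}\prod_{(i,j)\in\me}f_{i,j}(x_i,x_j).
\end{equation*}
If $Z>0$, the summands divided by $Z$ form a probability distribution $p$. By \textbf{inference} we mean computing $Z$, the marginals $p_i$ and $p_{i,j}$ of all nodes and edges, the internal energy $U$ associated with the energies $-\log f_{i,j}$, and the Shannon entropy $S$. By \textbf{time complexity} we mean the number of exact arithmetic operations, where a logarithm counts as one operation.

A \textbf{loop} is a cycle without repeated nodes. Throughout, $c\geq3$ is an integer and
\begin{equation*}
w\equiv\lceil 2c/3\rceil=c-\lfloor c/3\rfloor.
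\end{equation*}

Given $Y\subseteq\mv$, we write $\Gamma(Y)$ for the set of nodes outside $Y$ that have a neighbor in $Y$, $\me(Y)$ for the set of edges with at least one endpoint in $Y$, and $\me[Y]$ for the set of edges with both endpoints in $Y$. The \textbf{boundary} $\partial F$ of $F\subseteq\me$ consists of the nodes that are incident both to an edge in $F$ and to an edge outside $F$. We put $\lambda(F)\equiv|\partial F|$.

We also fix a number $\tau\in(\omega,3]$, so that two $n\times n$ matrices can be multiplied with $\bigo(n^\tau)$ operations. It is known that $2\leq\omega<2.372$ \cite{alman}, and a recent preprint \cite{openai} proves $\omega\leq9/4$ over the complex numbers. We use these upper bounds only to evaluate our exponents numerically.

\section{Computational resources in the NIB-method}
\label{sec: nib}

Given a \textbf{loop bound} $r\geq0$, the neighborhood $N_i$ is formed by $i$, its incident edges and nearest neighbors, and the paths of length at most $r$ that join two nearest neighbors of $i$. The loop bound is \textbf{fulfilled} if, for each $i$, all loops through $i$ lie in $N_i$. This holds if no loop is longer than $r+2$. The converse fails, as complete networks fulfill $r=1$.

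When the loop bound is fulfilled, the intersections $N_{i\cap j}\equiv N_i\cap N_j$, with $j\in N_i\smin\{i\}$, are glued together at single nodes in a tree-like way. The NIB-method passes single variable messages through these nodes and sums over all configurations of each intersection \cite{hack}. Its cost therefore scales as $|X|^b$, where $b$ is the largest number of nodes in an intersection.

The optimality statement \cite[Claim 4]{hack} concerns algorithms that share two features: each message depends on one variable, and each update is charged the cost of direct summation. We drop both restrictions.

\section{The ROT-method}
\label{sec: rot}

\subsection{Schedules}

The method assembles the network from its edges, joining two parts at a time:
\begin{itemize}
\item A \textbf{schedule} for a non-empty set $F\subseteq\me$ is a rooted binary tree of subsets of $F$, called \textbf{regions}. The root is $F$, the leaves are single edges, and each region that is not a leaf is the disjoint union of its two children.
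\item A schedule is \textbf{admissible} if, for every region $A$ and every pair of siblings $A_1,A_2$,
\begin{equation}
\label{eq: admissible}
|\partial A|\leq w\quad\text{and}\quad|\partial A_1\cup\partial A_2|\leq c.
\end{equation}
\end{itemize}
Boundaries are always taken in the whole network. A schedule for $\me$ is a rooted branch decomposition, and the branchwidth is the minimum of $\max_A|\partial A|$ over all such schedules. Our central result is the following:

\begin{claim}[The two-thirds bound]
\label{claim: schedule}
If $\mg$ has no loop longer than $c$, then $\me$ has an admissible schedule. In particular, the branchwidth of $\mg$ is at most $\lceil 2c/3\rceil$.
\end{claim}

We prove Claim \ref{claim: schedule} in Appendix \ref{app: schedule}. Both inequalities in \eqref{eq: admissible} are sharp for the complete network on $c$ nodes. The claim also contains Birmel\'e's theorem, because the sets $\partial A_1\cup\partial A_2$, together with the edges at the leaves, are the bags of a tree decomposition.

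\subsection{The reach of a path}

We find the regions by means of paths. Let $P=(v_0,\dots,v_n)$ be a path with $n\geq1$, denote its set of nodes by $\mv_P$, and call $v_n$ its \textbf{tip}. We allow two moves:
\begin{itemize}
\item an \textbf{extension} appends a neighbor of the tip that is not yet on the path;
\item a \textbf{rotation} at a neighbor $v_i$ of the tip, with $i\leq n-2$, replaces the path by
\begin{equation*}
(v_0,\dots,v_i,v_n,v_{n-1},\dots,v_{i+1}).
\end{equation*}
\end{itemize}
The \textbf{reach} $R(P)$ is the set of tips of all paths that can be obtained from $P$ by zero or more moves. We also define
\begin{equation*}
L(P)\equiv\Gamma(R(P))\cup\left(R(P)\cap\mv_P\right).
\end{equation*}

\begin{claim}[Properties of the reach]
\label{claim: reach}
If $\mg$ has no loop longer than $c$ and $P$ has at least two nodes, then:
\begin{enumerate}[label=(\roman*)]
\item each node of $\Gamma(R(P))$ lies on $P$ and is next, along $P$, to a node of $R(P)$;
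\item $|L(P)|\leq c$.
\end{enumerate}
\end{claim}

For paths that can never be extended, (i) is P\'osa's lemma \cite{posa} and (ii) follows from an observation of Brandt, Broersma, Diestel and Kriesell \cite{brandt}. Their arguments carry over to arbitrary paths, as we check in Appendix \ref{app: reach}.

Claim \ref{claim: reach} explains the fraction $2/3$. Each node of the reach that lies on $P$ accounts for at most two nodes of $\Gamma(R(P))$, and all these nodes together number at most $c$. The difficulty is to schedule the inside of the reach, which may be much larger than $P$. The part outside $P$ is covered by the reaches of paths with one more node, and each of these exceeds the two-to-one count on $P$ by at most one node. We show that an excess of one is small enough for all of them to be merged without violating \eqref{eq: admissible}. This allows a downward induction on the length of $P$.

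\subsection{Message-passing scheme}

For $F\subseteq\me$, let $F^\circ$ be the set of nodes all of whose edges are in $F$. The \textbf{message} of $F$ is
\begin{equation*}
m_F(x_{\partial F})\equiv\sum_{x_{F^\circ}}\prod_{(i,j)\in F}f_{i,j}(x_i,x_j),
\end{equation*}
with $m_\emptyset=1$. If $F$ is the disjoint union of $F_1$ and $F_2$, then
\begin{equation}
\label{eq: update}
m_F=\sum_{x_{(\partial F_1\cup\partial F_2)\smin\partial F}}m_{F_1}\,m_{F_2}.
\end{equation}

The \textbf{ROT-method} takes an admissible schedule for $\me$ and applies \eqref{eq: update} in two sweeps:
\begin{itemize}
\item from the leaves to the root, it computes $m_A$ from the messages of the children $A_1,A_2$ of $A$;
\item from the root to the leaves, it computes $m_{\me\smin A_1}$ from $m_{\me\smin A}$ and $m_{A_2}$, and likewise for $m_{\me\smin A_2}$.
\end{itemize}
Each update is evaluated as a batch of matrix products. The inference equations are given in Appendix \ref{app: inference}.

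\begin{claim}[Exactness and complexity]
\label{claim: complexity}
If $\mg$ has no loop longer than $c$, then the ROT-method performs exact inference with messages on at most $\lceil2c/3\rceil$ variables and with time complexity
\begin{equation*}
\bigo\left(|\me|\,|X|^{\gamma(c)}\right),\quad\gamma(c)\equiv c-(3-\tau)\lfloor c/3\rfloor.
\end{equation*}
The implied constant depends only on $\tau$. The schedule is independent of $X$ and of the factors, and it can be computed beforehand in time $|\mv|^{\bigo(c)}$.
\end{claim}

We prove Claim \ref{claim: complexity} in Appendix \ref{app: inference}. As $\tau$ decreases to $9/4$, the exponent tends to a value of at most $3c/4+1/2$. For Ising spins, the cost per edge drops from the junction tree bound $\bigo(2^c)$ to $\bigo(1.682^c)$. Even Strassen's exponent $\log_27$ gives $\bigo(1.913^c)$.

\subsection{Comparison to other message-passing schemes}

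The exponent of the NIB-method is improved on every network that has a loop and fulfills the loop bound:

\begin{claim}[ROT vs. bounded NIB]
\label{claim: vs nib}
If the loop bound is fulfilled and the longest loop of $\mg$ has length $c\geq3$, then $\gamma(c)<c\leq b$ for every $\tau<3$. Moreover, for each $c\geq4$, there are such networks where $b$ is arbitrarily large and every junction tree has a cluster of at least $c-1$ variables.
\end{claim}

We prove Claim \ref{claim: vs nib} in Appendix \ref{app: comparison}. On the networks in its second part, for large $c$, the exponent $\gamma(c)$ is below both that of any junction tree and the exponent $\omega b/3$ obtained by accelerating each NIB sum.

One may ask whether still smaller messages suffice, perhaps after compressing them. A \textbf{linear scheme} consists of any schedule for $\me$ and, for each region $A$, a vector-valued message that is an arbitrary function of the factors in $A$. We only require that, for all non-negative factors, $Z$ be a linear combination of the entries of this message, with coefficients that depend only on the factors outside $A$. Unnormalized BP on a tree, the junction tree algorithm and the ROT-method can all be written in this form.

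\begin{claim}[Optimality of the message size]
\label{claim: optimal}
For every $c\geq3$ and every $X$, the least $M$ such that each network without loops longer than $c$ has a linear scheme whose messages have at most $M$ entries is
\begin{equation*}
M=|X|^{\lceil2c/3\rceil}.
\end{equation*}
\end{claim}

The upper bound comes from Claim \ref{claim: schedule}. The lower bound is the rank argument of \cite{austrin}, which we include in Appendix \ref{app: comparison}. Since $\gamma(c)\leq\tau w/2$, the worst-case time exponent of the ROT-method is within a factor $\tau/2$ of the best one for linear schemes. This factor can be taken arbitrarily close to $9/8$, and to $1$ if $\omega=2$.

We do not claim optimality among all algorithms. Claim \ref{claim: optimal} does not cover algorithms that mix several contraction orders, and these have recently overcome similar barriers \cite{fischer}.

\section{$r$-unbounded loops: Faster approximate updates}
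\label{sec: unbounded}

If the network has very long loops, one resorts to the KCN or NIB method with a loop bound that is not fulfilled. Each update then multiplies the factors of a subnetwork $H$ by incoming single variable messages and sums over all variables but one \cite{kirkley,hack}. Only the loops inside $H$ affect its cost:

\begin{claim}[Updates with an arbitrary loop bound]
\label{claim: updates}
If $H$ has $h$ edges and no loop longer than $c$, then, given admissible schedules for its components, the update can be evaluated exactly with $\bigo(h|X|^{\gamma(c)})$ operations, plus $\bigo(|X|)$ operations per incoming or outgoing message.
\end{claim}

We prove Claim \ref{claim: updates} in Appendix \ref{app: comparison}. The messages are unchanged, and so are the convergence and the accuracy of both methods. The same schedules serve for all iterations.

\section{Conclusion}

We have bounded the cost of exact inference in terms of the length $c$ of the longest loop:
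\begin{itemize}
\item messages on $\lceil2c/3\rceil$ variables always suffice, and their size is optimal among linear schemes;
\item the time exponent is about $\omega c/3\leq3c/4$, compared with $c$ for junction trees in the worst case and with $b\geq c$ for the NIB-method;
\item the same bound holds inside each update of the approximate KCN and NIB methods.
\end{itemize}

These results count operations in exact arithmetic. We have not studied numerical stability or practical running times. We also leave open whether an admissible schedule can be found in time polynomial in both $|\mv|$ and $c$. This matters for small alphabets, where our preprocessing can cost more than a single run of the method.

\appendix

\section{Combining schedules}
\label{app: combining}

Different reaches may overlap, whereas a schedule uses each edge once. We remove overlaps by the uncrossing technique behind the duality between branchwidth and tangles \cite{robertson}. We give the details because we must also preserve the second inequality in \eqref{eq: admissible}.

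For all $F,F'\subseteq\me$, we have $\partial F=\partial(\me\smin F)$, the boundaries of $F\cup F'$ and $F\smin F'$ lie in $\partial F\cup\partial F'$, and
\begin{equation}
\label{eq: submodular}
\lambda(F\cup F')+\lambda(F\cap F')\leq\lambda(F)+\lambda(F').
\end{equation}
If $F$ and $F'$ are disjoint, then each node of $\partial F\cup\partial F'$ belongs to at least two of the sets $\partial F$, $\partial F'$ and $\partial(F\cup F')$, so that
\begin{equation}
\label{eq: twice}
2|\partial F\cup\partial F'|\leq\lambda(F)+\lambda(F')+\lambda(F\cup F').
\end{equation}
Each of these facts can be checked one node at a time.

We call $F\subseteq\me$ \textbf{schedulable} if it is empty or has an admissible schedule. We call it \textbf{light} if $\lambda(F)\leq w$ and $F$ is contained in a schedulable set. Single edges are light, and so is any subset of a light set whose boundary has at most $w$ nodes.

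\begin{claim}[Restriction]
\label{claim: restriction}
Let $A$ be schedulable and let $B\subseteq\me$ satisfy $\lambda(B)\leq\lambda(B\cup A')$ for all $A'\subseteq A$. Then $A\cap B$ is schedulable and $\lambda(A\cap B)\leq\lambda(A)$.
\end{claim}

\begin{proof}
Take disjoint, possibly empty, sets $A_1,A_2\subseteq A$, and put $A'\equiv A_1\cup A_2$,
\begin{equation*}
\begin{split}
W&\equiv\partial A_1\cup\partial A_2,\\
W'&\equiv\partial(A_1\cap B)\cup\partial(A_2\cap B).
\end{split}
\end{equation*}
A node of $W'\smin W$ has all its edges in one $A_i$, with at least one in $B$ and one outside $B$. Hence, it lies in $\partial B\smin\partial(B\cup A')$. A node of $\partial(B\cup A')\smin\partial B$ has an edge outside $B\cup A'$, no edge in $B$, and an edge in $A'$. Hence, it lies in $W\smin W'$. By the hypothesis on $B$,
\begin{equation*}
\begin{split}
|W'\smin W|&\leq|\partial B\smin\partial(B\cup A')|\\
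&\leq|\partial(B\cup A')\smin\partial B|\leq|W\smin W'|.
\end{split}
\end{equation*}
Thus, $|W'|\leq|W|$. The case $A_2=\emptyset$ gives $\lambda(A_1\cap B)\leq\lambda(A_1)$.

It follows that intersecting every region of an admissible schedule for $A$ with $B$ preserves \eqref{eq: admissible}. It only remains to delete the empty regions and to identify each region with its child when the two are equal.
\end{proof}

\begin{claim}[Union]
\label{claim: union}
If $F_1$ and $F_2$ are light, $|\partial F_1\cup\partial F_2|\leq c$ and $\lambda(F_1\cup F_2)\leq w$, then $F_1\cup F_2$ is light.
\end{claim}

\begin{proof}
Let $F_i^*\supseteq F_i$ be schedulable. Choose $A_i$ with $F_i\subseteq A_i\subseteq F_i^*$ that minimizes $\lambda$, taking $A_i=F_i$ if $F_i$ is a minimizer. By Claim \ref{claim: restriction}, applied to $F_i^*$ and $A_i$, the set $A_i$ is schedulable. For any $F\supseteq F_i$, minimality gives $\lambda(A_i\cap F)\geq\lambda(A_i)$, and so $\lambda(A_i\cup F)\leq\lambda(F)$ by \eqref{eq: submodular}. Therefore,
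\begin{equation*}
\lambda(A_1\cup A_2)\leq\lambda(F_1\cup A_2)\leq\lambda(F_1\cup F_2)\leq w.
\end{equation*}

Next, choose $B$ with $A_1\smin A_2\subseteq B\subseteq A_1$ that minimizes $\lambda$, taking $B=A_1$ if $A_1$ is a minimizer. By Claim \ref{claim: restriction}, $B$ is schedulable. For each $A'\subseteq A_2$, we have
\begin{equation*}
\lambda((\me\smin B)\cup A')=\lambda(B\smin A')\geq\lambda(B)=\lambda(\me\smin B).
\end{equation*}
Hence, Claim \ref{claim: restriction} also shows that $B'\equiv A_2\smin B$ is schedulable, with $\lambda(B')\leq\lambda(A_2)$.

The set $A_1\cup A_2$ contains $F_1\cup F_2$ and is the disjoint union of $B$ and $B'$. To see that it is schedulable, it suffices to show that $|\partial B\cup\partial B'|\leq c$. If $B=A_1=F_1$ and $A_2=F_2$, this follows from $\partial B\cup\partial B'\subseteq\partial F_1\cup\partial F_2$. Otherwise, one of the three minimizations strictly decreased $\lambda$, so $\lambda(B)\leq w-1$ or $\lambda(B')\leq w-1$. Then \eqref{eq: twice} gives
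\begin{equation*}
2|\partial B\cup\partial B'|\leq3w-1\leq2c+1,
\end{equation*}
as required.
\end{proof}

\section{Properties of the reach: Proof of Claim \ref{claim: reach}}
\label{app: reach}

Write $R\equiv R(P)$, and call a path \textbf{derived} if it can be obtained from $P$ by zero or more moves. A derived path contains $\mv_P$. Its other nodes belong to $R$, since each was the tip when it was appended.

To prove (i), take $u\in\Gamma(R)$ and a derived path $P'$ whose tip is adjacent to $u$. The node $u$ lies on $P'$, since otherwise an extension would put it in $R$. As $u\notin R$, it lies on $P$.

Suppose that no node next to $u$ along $P$ is in $R$. Since $u$ is never a tip, the set of nodes next to it can only change through a rotation at $u$. The first such rotation would turn one of these nodes into the tip, which is impossible. Hence, the same nodes are next to $u$ along $P'$ as along $P$. However, the successor of $u$ on $P'$ either is the tip of $P'$ or becomes the tip after a rotation at $u$. This is a contradiction.

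To prove (ii), let $s$ be the first node of $P$ in $R\cup\Gamma(R)$. Then $s\in\Gamma(R)$, because $v_0\notin R$ and the predecessor of a node of $R$ lies in $R\cup\Gamma(R)$. Rotations only take place at nodes of $R\cup\Gamma(R)$, so all derived paths agree with $P$ up to and including $s$. Take a derived path whose tip is adjacent to $s$. Its segment from $s$ to the tip contains every node of $P$ from $s$ onwards and hence, by (i), all of $L(P)$. This segment is a single edge or closes into a loop. In both cases, it has at most $c$ nodes. \qed

\section{The two-thirds bound}
\label{app: schedule}

We call a set of nodes $Y$ \textbf{light} if $\me(Y)$ is light. Note that $\partial\me(Y)\subseteq\Gamma(Y)$ and $\me(Y\cup Y')=\me(Y)\cup\me(Y')$.

\subsection{Merging sets with excess one}

In this subsection, we fix $R,L\subseteq\mv$ such that
\begin{equation}
\label{eq: setting}
\Gamma(R)=L\smin R,\quad|L|\leq c,\quad|L|\leq3|R\cap L|.
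\end{equation}
We say that $Y$ is \textbf{closed} if $Y\subseteq R$ and $\Gamma(Y)\subseteq L$, and we define its \textbf{excess} as
\begin{equation*}
\delta(Y)\equiv|\Gamma(Y)|-2|Y\cap L|.
\end{equation*}
Unions and intersections of closed sets are closed.

\begin{claim}[Merging]
\label{claim: merging}
Assume \eqref{eq: setting}. Suppose that each node of $R\smin L$ belongs to a light closed set $Y$ such that
\begin{equation}
\label{eq: increment}
\delta(D\cup Y)\leq\delta(D)+1\quad\text{for every closed }D.
\end{equation}
Then $R$ is light.
\end{claim}

\begin{proof}
We divide the argument into five steps.

\textbf{Step 1: Basic rules.} Since $|L|\leq c$, Claim \ref{claim: union} gives the following two rules. The second is obtained from the first by adding one edge at a time.
\begin{enumerate}[label=(\alph*)]
\item If $F,F'\subseteq\me$ are light, their boundaries lie in $L$, and $\lambda(F\cup F')\leq w$, then $F\cup F'$ is light.
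\item If $F\subseteq\me$ is light, $\partial F\subseteq W\subseteq L$ and $|W|\leq w$, then $F\cup\me[W]$ is light and its boundary lies in $W$.
\end{enumerate}

For a closed set $Y$, put $C(Y)\equiv\Gamma(Y)\cup(Y\cap L)$. This is the set of nodes of $L$ that are in $Y$ or adjacent to $Y$. We have
\begin{equation*}
\begin{split}
\delta(Y)&=|C(Y)|-3|Y\cap L|,\\
3|\Gamma(Y)|&=2|C(Y)|+\delta(Y)\leq2c+\delta(Y).
\end{split}
\end{equation*}
In particular, $\delta(Y)\leq1$ implies $|\Gamma(Y)|\leq w$. This yields a third rule:
\begin{enumerate}[label=(\alph*),start=3]
\item If $Y$ and $Y'$ are light and closed, then each of $Y\cup Y'$ and $Y\cap Y'$ is light provided its excess is at most $1$.
\end{enumerate}

Lastly, for closed $Y$ and $Y'$, we have $C(Y\cup Y')=C(Y)\cup C(Y')$ and $C(Y\cap Y')\subseteq C(Y)\cap C(Y')$. Hence,
\begin{equation}
\label{eq: excess}
\delta(Y\cup Y')+\delta(Y\cap Y')\leq\delta(Y)+\delta(Y'),
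\end{equation}
with equality only if $C(Y\cap Y')=C(Y)\cap C(Y')$.

\textbf{Step 2: A common core.} Let $D$ be maximal under inclusion among the light closed sets with $\delta(D)\leq0$. It exists because the empty set qualifies. Consider the light closed sets that contain $D$, have excess at most $1$, and are not contained in $D\cup L$. Let $Y_1,\dots,Y_m$ be the maximal ones, where possibly $m=0$.

Take a node of $R\smin(D\cup L)$, if there is one, and let $Y$ be the set that the hypothesis provides for it. By \eqref{eq: increment} and (c), $D\cup Y$ is light and has excess at most $1$, so it lies in some $Y_i$. Moreover, the maximality of $D$ gives $\delta(D\cup Y)\geq1$, which forces $\delta(D)=0$. We conclude that
\begin{equation}
\label{eq: cover}
R\smin L\subseteq Y_*\equiv D\cup Y_1\cup\dots\cup Y_m,
\end{equation}
and that $\delta(D)=0$ if $m\geq1$. The maximality of $D$ also gives $\delta(Y_i)=1$ for all $i$.

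Let $i\neq j$. By (c) and the maximality of $Y_i$ and $Y_j$, we have $\delta(Y_i\cup Y_j)\geq2$. Then $\delta(Y_i\cap Y_j)\leq0$ by \eqref{eq: excess}, so $Y_i\cap Y_j$ is light by (c) and must equal $D$. As $\delta(D)=0$, equality holds in \eqref{eq: excess}. Thus,
\begin{equation}
\label{eq: sunflower}
Y_i\cap Y_j=D\quad\text{and}\quad C(Y_i)\cap C(Y_j)=C(D).
\end{equation}

For $i\leq m$, put $Q_i\equiv C(Y_i)\smin C(D)$ and $e_i\equiv|(Y_i\smin D)\cap L|$. For each node $u\in L\smin C(Y_*)$, we introduce one further index $i$, with $Q_i\equiv\{u\}$, $Y_i\equiv D$ and $e_i\equiv0$. Let $I$ be the set of all indices. By \eqref{eq: sunflower}, the sets $Q_i$ partition $L\smin C(D)$, and the sets $Y_i\smin D$ are pairwise disjoint. Since $\delta(Y_i)-\delta(D)=1$ for $i\leq m$, we have
\begin{equation}
\label{eq: petals}
|Q_i|=3e_i+1\quad\text{for all }i\in I.
\end{equation}

\textbf{Step 3: Light edge sets from subsets of $I$.} Define $d_0\equiv|D\cap L|$,
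\begin{equation*}
d\equiv|Y_*\cap L|=d_0+\sum_{i\in I}e_i,\qquad t\equiv\lfloor|L|/3\rfloor.
\end{equation*}
Since $|L|\leq c$,
\begin{equation}
\label{eq: t}
2t\leq|L|-t\leq w.
\end{equation}
By \eqref{eq: setting}, $|R\cap L|\geq t$, so we can choose $T\subseteq(R\cap L)\smin Y_*$ with $|T|=\max\{0,t-d\}$. For $J\subseteq I$, let
\begin{equation*}
\begin{split}
Y_J&\equiv D\cup\bigcup_{i\in J}Y_i,\\
V_J&\equiv\Bigl(C(D)\cup\bigcup_{i\in J}Q_i\Bigr)\smin Y_J,\\
W_J&\equiv V_J\cup T.
\end{split}
\end{equation*}
Then $\Gamma(Y_J)\subseteq V_J$. The nodes removed in the definition of $V_J$ are exactly the $d_0+\sum_{i\in J}e_i$ nodes of $Y_J\cap L$. Hence, using \eqref{eq: petals},
\begin{align}
|V_J|&=|\Gamma(D)|+\sum_{i\in J}(2e_i+1),\label{eq: V}\\
|W_J|&=|W_\emptyset|+\sum_{i\in J}\left(|Q_i\smin T|-e_i\right).\label{eq: W}
\end{align}

Suppose that $|W_J|\leq w$. By \eqref{eq: V}, every $K\subseteq J$ satisfies $|\Gamma(Y_K)|\leq|V_K|\leq|V_J|\leq w$. Starting from $D$ and adding the sets $Y_i$ one at a time, we see by (a) that $Y_J$ is light. By (b),
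\begin{equation*}
F_J\equiv\me(Y_J)\cup\me[W_J]
\end{equation*}
is light, with boundary in $W_J\subseteq L$.

\textbf{Step 4: A balanced partition.} We show that $I$ splits into two sets $J$ and $J'$, possibly empty, with $|W_J|\leq w$ and $|W_{J'}|\leq w$. Note that $W_I=L\smin Y_*$ and $W_\emptyset=\Gamma(D)\cup T$.

If $d\geq t$, then $|W_I|=|L|-d\leq w$ and $|W_\emptyset|=|\Gamma(D)|\leq w$, so we can take $J=I$ and $J'=\emptyset$.

If $d<t$, then $\delta(D)\leq0$ gives
\begin{equation*}
|W_\emptyset|\leq2d_0+t-d\leq2t\leq w.
\end{equation*}
Let $J$ be maximal with $|W_J|\leq w$, and let $J'\equiv I\smin J$. If $J'=\emptyset$, we are done. Otherwise, take $i\in J'$. By \eqref{eq: petals} and \eqref{eq: W}, adding $i$ to $J$ increases $|W_J|$ by at most $2e_i+1$, so the maximality of $J$ implies $|W_J|\geq w-2e_i$. Using \eqref{eq: W} again, followed by $d_0+e_i\leq d$ and \eqref{eq: t}, we obtain
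\begin{equation*}
\begin{split}
|W_{J'}|&=|W_I|+|W_\emptyset|-|W_J|\\
&\leq(|L|-d)+(2d_0+t-d)-(w-2e_i)\\
&\leq|L|+t-w\leq2t\leq w.
\end{split}
\end{equation*}

\textbf{Step 5: Assembly.} By Steps 3 and 4, $F_J$ and $F_{J'}$ are light. Their union contains $\me(Y_*)$. It also contains $\me(T)$. Indeed, a neighbor of a node of $T\subseteq R$ lies in $R\cup L$. If it is not in $Y_*$, then \eqref{eq: cover} places it in $L\smin Y_*\subseteq W_J\cup W_{J'}$, and both $W_J$ and $W_{J'}$ contain $T$.

The boundary of $F_J\cup F_{J'}$ therefore lies in $W\equiv L\smin(Y_*\cup T)$, and $|W|\leq|L|-t\leq w$. By (a) and (b), the set $F_J\cup F_{J'}\cup\me[W]$ is light. It contains $\me(R)$, because an edge of $\me(R)$ with no endpoint in $Y_*\cup T$ has both endpoints in $W$. Since $\Gamma(R)\subseteq W$, we also have $\lambda(\me(R))\leq w$. Hence, $R$ is light.
\end{proof}

\subsection{Proof of Claim \ref{claim: schedule}}

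We show that $R(P)$ is light for every path $P$ with at least two nodes. We argue by downward induction on the number of nodes, so we may assume the statement for all longer paths.

Put $R\equiv R(P)$ and $L\equiv L(P)$. By Claim \ref{claim: reach}, we have $L\subseteq\mv_P$, $|L|\leq c$ and $|\Gamma(R)|\leq2|R\cap L|$. Thus, \eqref{eq: setting} holds. We now check the remaining hypothesis of Claim \ref{claim: merging}.

Take $z\in R\smin L=R\smin\mv_P$. A sequence of moves that makes $z$ the tip contains an extension. Let $P'$ be the path right after the first extension, and let $y$ be its tip, so that $\mv_{P'}=\mv_P\cup\{y\}$. The set $Y\equiv R(P')$ contains $y$ and $z$, is contained in $R$, and is light by induction. By Claim \ref{claim: reach}(i), $\Gamma(Y)\subseteq\mv_{P'}\smin\{y\}=\mv_P$. Since also $\Gamma(Y)\subseteq R\cup\Gamma(R)$, we get $\Gamma(Y)\subseteq L$. Hence, $Y$ is closed.

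Let $D$ be closed and let $u\in\Gamma(D\cup Y)\smin\Gamma(D)$. Then $u\in\Gamma(Y)$ and $u$ has no neighbor in $D$. By Claim \ref{claim: reach}(i), $u$ is next along $P'$ to a node of $Y\smin D$. This node is either the tip $y$, which is next to only one node, or a node of $(Y\smin D)\cap L$, which is next to at most two. Therefore,
\begin{equation*}
|\Gamma(D\cup Y)|\leq|\Gamma(D)|+2|(Y\smin D)\cap L|+1,
\end{equation*}
which is \eqref{eq: increment}. Claim \ref{claim: merging} shows that $R$ is light and completes the induction.

Finally, fix a node $o$. For each neighbor $y$ of $o$, the reach $R_y$ of the path $(o,y)$ is light, and $\Gamma(R_y)\subseteq\{o\}$ by Claim \ref{claim: reach}(i). In particular, $R_y$ contains the component of $\mg-o$ that includes $y$. Since $\mg$ is connected, the sets $\me(R_y)$ cover $\me$, and any union of them has its boundary in $\{o\}$. By Claim \ref{claim: union}, $\me$ is light. The only edge set that contains $\me$ is $\me$ itself, so $\me$ is schedulable. \qed

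\section{Inference in the ROT-method: Proof of Claim \ref{claim: complexity}}
\label{app: inference}

\subsection{Exactness}

If $F$ is the disjoint union of $F_1$ and $F_2$, then $F^\circ$ is the disjoint union of $F_1^\circ$, $F_2^\circ$ and $(\partial F_1\cup\partial F_2)\smin\partial F$. No factor in $F_2$ depends on a variable in $F_1^\circ$, and vice versa, so \eqref{eq: update} follows by distributivity.

An admissible schedule exists by Claim \ref{claim: schedule}. The two sweeps produce $m_A$ and $m_{\me\smin A}$ for every region $A$, and both depend on the at most $w$ variables in $\partial A$. Each single edge is a region. Hence, by the definition of the messages, the following equations are exact:
\begin{itemize}
\item The partition function is $Z=m_\me$.
\item The edge marginals are
\begin{equation*}
p_{i,j}=\frac1Z\,f_{i,j}\,m_{\me\smin\{(i,j)\}},
\end{equation*}
and $p_i=\sum_{x_j}p_{i,j}$ for any neighbor $j$ of $i$.
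\item With $0\log0\equiv0$, the internal energy is
\begin{equation*}
U=-\sum_{(i,j)\in\me}\sum_{x_i,x_j}p_{i,j}\log f_{i,j}.
\end{equation*}
\item The entropy is $S=U+\log Z$.
\end{itemize}

\subsection{Time complexity}

We evaluate the updates by matrix multiplication, as in \cite{dorn,austrin}. Consider a region $A$ with children $A_1$ and $A_2$. The three updates associated with it involve the same boundaries $\partial A$, $\partial A_1$ and $\partial A_2$. Their union is $\partial A_1\cup\partial A_2$, and each of its nodes lies in at least two of them. Let $a_0$ be the number of nodes in all three. The other nodes fall into three classes, according to the boundary they miss, of sizes $a_1\leq a_2\leq a_3$. By \eqref{eq: admissible},
\begin{equation*}
a_0+a_2+a_3\leq w,\qquad a_0+a_1+a_2+a_3\leq c.
\end{equation*}

Once the $a_0$ common variables are fixed, \eqref{eq: update} is a matrix product whose three dimensions are $|X|^{a_1}$, $|X|^{a_2}$ and $|X|^{a_3}$ in some order. It splits into $|X|^{a_2+a_3-2a_1}$ products of square matrices of side $|X|^{a_1}$. The update thus costs $\bigo(|X|^\eta)$ operations, where
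\begin{equation*}
\begin{split}
\eta&=a_0+a_2+a_3+(\tau-2)a_1\\
&=(3-\tau)(a_0+a_2+a_3)\\
&\quad+(\tau-2)(a_0+a_1+a_2+a_3)\\
&\leq(3-\tau)w+(\tau-2)c=\gamma(c).
\end{split}
\end{equation*}
There are fewer than $3|\me|$ updates. The leaf messages and the inference equations cost $\bigo(|\me||X|^2)$ operations in total, and $\gamma(c)\geq w\geq2$. This proves the stated bound.

\subsection{Finding the schedule}

We use a dynamic program in the style of \cite{arnborg}. Given $W\subseteq\mv$, a \textbf{$W$-bridge} is either a single edge of $\me[W]$ or the set $\me(K)$ for a component $K$ of $\mg-W$. The $W$-bridges partition $\me$, and an edge set has its boundary in $W$ if and only if it is a union of $W$-bridges. We need two observations:
\begin{itemize}
\item If $|W|\leq w$, then any union of schedulable $W$-bridges is schedulable, as we can join them one at a time.
\item If $A$ is schedulable, then so is each $\partial A$-bridge $B\subseteq A$. Indeed, each node of $\partial B\subseteq\partial A$ has an edge in $B$ and an edge outside $A$. Hence, $\partial B\subseteq\partial(B\cup A')$ for all $A'\subseteq A$, and Claim \ref{claim: restriction} applies.
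\end{itemize}

We process the $W$-bridges, for all $W$ with $|W|\leq w$, in order of increasing size. Single edges are schedulable. For a larger bridge $B$, we try all pairs $W_1,W_2$ with $|W_i|\leq w$ and $|W_1\cup W_2|\leq c$. We let $F_i$ be the union of the schedulable $W_i$-bridges that are strictly contained in $B$, and we test whether $F_1\cup F_2=B$.

If $B$ is schedulable, the second observation shows that the boundaries of its two children pass this test. Conversely, suppose a pair passes it. Then $F_1$ and $F_2$ are schedulable by the first observation, and the proof of Claim \ref{claim: union} with $F_i^*=F_i$ produces an admissible schedule for $B$. The only non-trivial minimization it requires is a minimum vertex cut, which takes polynomial time.

There are $|\mv|^{\bigo(c)}$ bridges and pairs, and $\me$ is the $\emptyset$-bridge. We therefore obtain an admissible schedule for $\me$ in time $|\mv|^{\bigo(c)}$. \qed

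If $c\not\equiv2\pmod3$, then $\lfloor3w/2\rfloor=c$, and \eqref{eq: twice} shows that every branch decomposition of width at most $w$ is admissible. For each fixed such $c$, a schedule can then be found in linear time with the algorithm of \cite{bodlaender}.

\section{Comparison between the ROT-method and other message-passing schemes}
\label{app: comparison}

\subsection{Proof of Claim \ref{claim: vs nib}}

Take adjacent nodes $i,j$ on a longest loop. Since the loop bound is fulfilled, this loop lies in $N_i\cap N_j$, and so $c\leq b$. The inequality $\gamma(c)<c$ holds because $\tau<3$ and $c\geq3$.

Given $c\geq4$, take a complete network on $c-1$ nodes, pick two of its nodes, and add $n\geq1$ new nodes adjacent to exactly these two. A loop through two new nodes has length $4$, and any other loop contains at most one new node. The longest loop thus has length exactly $c$. The network is $2$-connected, so any node and any edge lie on a common loop. Hence, $N_i=\mg$ for every node $i$ and every fulfilled loop bound, which gives $b=c-1+n$. Lastly, each junction tree has a cluster that contains the $c-1$ pairwise adjacent nodes. \qed

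\subsection{Proof of Claim \ref{claim: optimal}}

For each region $A$, we have $Z=\sum_{x_{\partial A}}m_A\,m_{\me\smin A}$. The ROT-method is therefore a linear scheme, and $M\leq|X|^w$ by Claim \ref{claim: schedule}.

For the converse, consider a linear scheme for the complete network on $c$ nodes. This network has branchwidth $w$ \cite{robertson}, so some region $A$ has $|\partial A|\geq w$. Fix an element of $X$ and use it to extend each $x\in X^{\partial A}$ to a configuration $\hat x\in X^\mv$. Let $f^x_{i,j}$ be the factor that equals $1$ at $(\hat x_i,\hat x_j)$ and $0$ elsewhere.

If we place the factors $f^x$ on $A$ and the factors $f^{x'}$ outside $A$, then $Z=1$ for $x=x'$ and $Z=0$ otherwise. As a matrix indexed by $(x,x')$, the partition function is the identity of order $|X|^{|\partial A|}$. By the definition of a linear scheme, the rank of this matrix is at most the number of entries in the message of $A$. Hence, $M\geq|X|^w$. \qed

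\subsection{Proof of Claim \ref{claim: updates}}

At each node of $H$, we multiply the incoming messages together, which costs $\bigo(|X|)$ operations per message. If the node has an edge in $H$, we absorb the product into the factor of one such edge. Isolated nodes are handled directly.

The update is now a product over the components of $H$. The component of the output variable contributes its unnormalized marginal, and every other component contributes its partition function. Appendix \ref{app: inference} computes these quantities with $\bigo(h|X|^{\gamma(c)})$ operations in total, and normalizing the result takes $\bigo(|X|)$ more. \qed

\end{document}
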